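# Ghost Nodes: Alerting Protocols That Resist Binding Bribery Contracts, Given a Secret Setup

Claude

*Autonomous unpublished manuscript*

## Abstract

In an alerting protocol, $n$ staked nodes report external events to a smart contract, and silent nodes forfeit a penalty $\lambda$ to those who report. Mouallem, Breidenbach, Eyal and Juels showed that silencing all nodes can be made to cost $\lambda n(n-1)$ in bribes. Their nodes cannot bind themselves to the briber. If nodes can do so, for example by posting deposits, all three of their protocols can be silenced in equilibrium at no cost.

We show that quadratic resistance is restored by adding nodes that *never* alert. A trusted setup secretly fills a random number of the $n$ seats, at most $m$, with *ghosts*: staked identities whose keys are erased. A rational node can then play dead and collect the stakes of those who collude. We assume that live seats have distinct risk-neutral owners and that an idle node cannot be told from a ghost.

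In the lockstep network model, for every $\lambda m<\sigma\le\lambda n(n-m)$, we give a ghost distribution under which an attack that succeeds with probability $Q$ costs at least $\sigma(Q-\delta)$ in expectation, where $\delta\le(\sigma/(\lambda n(n-m)))^m$. This holds in every equilibrium, for arbitrary contracts and unlimited deposits. Our error $\delta$ is exactly optimal among protocols with at most $m$ ghosts that pay rewards only from stakes, move no funds when all nodes are silent, and make honest play an equilibrium for every ghost set. A sequential variant needs only bounded delays and one transaction, and asymptotically attains half the resistance.

## 1 Introduction

Smart contracts depend on off-chain parties to tell them when something has gone wrong. Mouallem et al. [1] formalized this as the *alerting problem* and showed how to make silence expensive. If silent nodes forfeit their stakes to alerters, a lone alerter earns $\lambda(n-1)$. A briber must match this prize for each of the $n$ nodes, so a linear total stake buys quadratic bribery resistance.

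This argument needs the other nodes to stay silent when one node turns the briber down. A briber who uses a smart contract can remove that premise. She asks the nodes to commit to silence, on the condition that all $n$ of them sign. A node that refuses merely cancels the attack and earns nothing. Contracts of this kind are a known threat to incentive-based security [2, 3, 4].

We ask whether an alerting protocol can keep its quadratic resistance when every node is rational and can sign any contract. The attack above uses one piece of public information: the number of signatures to wait for. Alerting is particularly sensitive to this number, since one overlooked node defeats the briber. We therefore make the number secret.

In our model (§3), a setup fills some seats with *ghosts*, which hold stake but never act. A protocol is *$(\sigma,\delta)$-resistant* if every attack with success probability $Q$ has expected cost at least $\sigma(Q-\delta)$. Without ghosts, the protocols of [1] admit no nontrivial guarantee (§4).

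We first bound what $m$ ghosts can achieve (§5). The bound covers all *admissible* protocols: those that pay rewards from stakes, move no funds under universal silence, and make honest play an equilibrium for every ghost set. For $\lambda m<\sigma\le\lambda n(n-m)$, every such protocol has $\delta\ge 1/W$, where

$$
W=\sum_{k=0}^{m}w_k,\qquad w_k=\prod_{j=1}^{k}\frac{\lambda n(n-j)}{\sigma-\lambda j},\qquad w_0=1. \tag{1}
$$

We then analyze the Lockstep protocol of [1] with ghosts (§6). We compute its exact error for every ghost distribution and find one that attains $1/W$. The briber cannot tell whether a missing signature belongs to a ghost or to a node waiting to alert. If she tolerates few missing signatures, she almost never attacks. If she tolerates many, each live node can hide among the ghosts and must be paid not to. Polylogarithmically many ghosts give $\sigma=(1-o(1))\lambda n^2$ with negligible error.

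The guarantee degrades only proportionally if live seats are exposed independently at random. Independent, unobserved crashes can replace the setup altogether (§7). Finally, we drop the lockstep assumption by adding ghosts to the sequential protocol (§8). Table 1 compares the results.

| Protocol | Assumptions | Transactions per alert | Guarantee against contracts |
|---|---|---|---|
| The three protocols of [1] | As in [1] | $1$ to $2n$ | Silenced at no cost |
| Lockstep with ghosts | Lockstep network, secret setup | At most $n$ | $\delta=1/W\le\left(\frac{\sigma}{\lambda n(n-m)}\right)^m$ |
| Sequential with ghosts | Bounded delay, secret setup | $1$ | $\delta\le\left(\sigma\big/\lambda\binom{n-m+1}{2}\right)^m$ |

*Table 1: Error $\delta$ at resistance $\sigma\in(\lambda m,\lambda n(n-m)]$, with $n$ seats and at most $m$ ghosts.*

Our contributions are: (1) alerting protocols that, given a secret setup, have quadratic resistance against contracts with unlimited deposits; (2) the exact tradeoff between ghosts, resistance and error for admissible protocols in the range above; and (3) extensions to exposed seats, crashes and bounded delays.

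## 2 Related Work

The closest work is Mouallem et al. [1], whose protocols we use unchanged. Their sequential protocol originates in the Chainlink 2.0 whitepaper [5]. For fixed, non-binding bribes, they prove that success probability $Q$ costs at least $\lambda n(n-1)Q$ in the simultaneous game. They also show that early proofs of silence reduce the cost to $O(n\log n)$, and prevent such proofs with trusted hardware. Hardware does not prevent a node from posting a deposit.

Zhang et al. [2] attack rational consensus with a collateralized contract that activates once enough nodes join. Chung and Liu-Zhang [4] use such a contract to coordinate equivocation. The attack in §4 applies their idea, which is related to Dal Bó's pivotal bribes [6]. Kelkar et al. [3] study whistleblowing under *smart collusion*, in which colluders can penalize defectors. They prove that unconditional security is impossible in their model, and give a protocol that withstands collusion deposits up to a bounded multiple of its own. We place no bound on deposits. This is consistent with their result, since our set of participants is uncertain and our guarantee has an error term.

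The force behind our construction is the free-rider problem. It is classical that private information or noise keeps many agents from all being pivotal [7, 8, 9]. Segal [10] discusses this effect for a principal who contracts with many agents, and our result on crashes is a quantitative instance of it. Ortner and Chassang [11] deliberately create private information to obstruct the bribing of a monitor.

Decoy ballots are an earlier use of fake participants against bribery [12, 13]. Gersbach et al. [14] attack them by screening their holders, and mention randomizing the number of real voters as a possible response. A decoy ballot has a holder who may try to sell it. A ghost has no holder, and serves as cover for those who refuse to sell. Our ghost count is nearly geometric, like the noise used to hide counts in differential privacy [15].

To our knowledge, neither the use of dead identities to protect alerting nor the tradeoff (1) has appeared before.

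## 3 Model

We describe the participants and protocols (§3.1), and then the adversary and our goal (§3.2).

### 3.1 Participants and Protocols

There is a set $\mathcal N=\{1,\dots,n\}$ of $n\ge3$ *seats*, each with stake $\lambda>0$. A setup draws a *ghost set* $S\subsetneq\mathcal N$ from a public distribution $\pi$. The operator pays the ghosts' stakes, and ghosts never send a message.

Every other seat is held by a distinct risk-neutral *live node*, which learns only its own seat from the setup. The adversary starts with no seat and learns nothing from the setup. As in [1], the blockchain is trusted, and we consider one period in which an alert is needed. We write $R=\lambda(n-1)$, $S+i=S\cup\{i\}$ and $S-i=S\setminus\{i\}$.

We use two protocols from [1]. In both, no funds move if nobody alerts.

- **Lockstep.** All alerts are sent in one time step and become public only after that step. If the set $F$ of alerters is nonempty, every other seat loses $\lambda$ and each alerter receives $\lambda(n-|F|)/|F|$.
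- **Sequential.** Seat $i$ may alert only in slot $i$, and slots are longer than the maximum network delay. The first alert ends the period. If it comes from seat $i$, the earlier seats lose $\lambda$ each and node $i$ receives $R_i=\lambda(i-1)$.

Our impossibility result covers a wider class.

**Definition 1 (Admissible protocol).** A protocol consists of a distribution $\pi$ and a finite game among the live nodes, with an *honest* and a *silent* strategy for each seat. It is *admissible* if the following hold for every $S$ in the support of $\pi$.

- **(P1)** In every execution, each live node's payoff is at least $-\lambda$, and the live nodes' payoffs sum to at most $\lambda|S|$.
- **(P2)** If all live nodes are silent, no alert is published and all payoffs are zero.
- **(P3)** The honest strategies form a Nash equilibrium even when $S$ is known.

The game may be randomized and may have any number of rounds and any reward rule. Lockstep and Sequential are admissible for every $\pi$. By (P1), no node ever earns more than $\lambda|S|+\lambda(n-|S|-1)=R$.

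### 3.2 Contract Attacks and Resistance

**Definition 2 (Contract attack).** An *attack* is a finite game, possibly with chance moves, to which the adversary commits and which the live nodes play alongside the protocol. Nodes may exchange messages and proofs, restrict their future actions, and hand over their keys. Each live node $i$ ends with a net transfer $\beta_i\in\mathbb R$, which is added to its protocol payoff. There are two restrictions.

- **(A1)** A node may *stay out*: it sends nothing in the attack and keeps control of its seat. Until its first protocol transaction becomes public, the execution then proceeds for everyone else as if its seat were a ghost.
- **(A2)** A node that stays out has $\beta_i\ge0$.

Negative transfers cover forfeited deposits, entry fees, side payments and surrendered rewards. They may be arbitrarily large, and may depend on any node's behavior.

Fix an attack and a Bayes–Nash equilibrium of it. The *success probability* $Q$ is the probability that no alert is published. The *cost* is $C=\mathbb E[\sum_{i\notin S}\beta_i]$. Burned tokens and payments to ghosts could only increase the adversary's real outlay.

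**Definition 3 ($(\sigma,\delta)$-resistance).** A protocol is *$(\sigma,\delta)$-resistant* if $C\ge\sigma(Q-\delta)$ for every attack and every equilibrium.

**Note 1 (Rational adversaries).** Suppose success is worth $G<\sigma$ to the adversary. An attack that breaks even has $GQ\ge C\ge\sigma(Q-\delta)$, so $Q\le\delta\sigma/(\sigma-G)$. For $G\le\sigma/2$, it succeeds with probability at most $2\delta$.

## 4 Known-Roster Example

We first consider protocols without ghosts.

**Claim 1.** *If $S=\emptyset$ with certainty, each of the three protocols of [1] admits an attack and an equilibrium with $Q=1$ and $C=0$.*

*Proof.* The adversary offers a contract that pays nothing. If all $n$ nodes sign, they are bound to be silent. Otherwise the signers are bound to play honestly. If everyone signs, each node earns $0$.

Suppose one node refuses. In the Lockstep and trusted-hardware protocols, all the others alert, so it earns at most $0$. In the sequential protocol, a refusing node $1$ earns at most $R_1=0$. Any other refusing node earns $0$, because node $1$ alerts. Hence signing is an equilibrium. ∎

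An arbitrarily small signing bonus makes the best response strict, and a deposit above $\lambda n$ enforces the contract. Claim 1 does not contradict [1], where nodes make no such commitments.

## 5 Maximum Resistance with $m$ Ghosts

With ghosts, the adversary cannot always wait for $n$ signatures. She can instead proceed with a probability that depends on which signatures are missing, and compensate each signer for not hiding.

Let $g_i(S)$ be node $i$'s expected payoff under honest play with ghost set $S$.

**Lemma 1 (Sign-up attack).** *Consider an admissible protocol and any function $x:2^{\mathcal N}\to[0,1]$. There is an attack and an equilibrium in which, given ghost set $S$, the attack succeeds with probability at least $x(S)$ and each live node $i$ is paid*

$$
b_i(S)=x(S+i)\,R+\bigl(x(S)-x(S+i)\bigr)\,g_i(S).
$$

*Proof.* Before the period, the nodes decide simultaneously whether to sign. Let $T$ be the set of seats that did not. With probability $x(T)$ the signers are bound to be silent, and otherwise they are bound to play honestly. Each signer receives $b_i(T)$ if $T$ is in the support of $\pi$, and nothing otherwise. Non-signers receive nothing. This attack satisfies (A1) and (A2).

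Fix $S$ and a live node $i$, and suppose all other live nodes sign. If $i$ signs, then $T=S$, and by (P2) it earns

$$
b_i(S)+(1-x(S))\,g_i(S)=x(S+i)\,R+(1-x(S+i))\,g_i(S).
$$

If it refuses, then $T=S+i$. With probability $x(S+i)$ the others are silent, and it earns at most $R$ by (P1). Otherwise the others play honestly, and it earns at most $g_i(S)$ in expectation by (P3). Signing is therefore a best response for every $S$. The bound on the success probability follows from (P2). ∎

**Theorem 1 (Lower bound on the error).** *Let $0\le m\le n-2$ and $\lambda m<\sigma\le\lambda n(n-m)$. If an admissible protocol always has at most $m$ ghosts and is $(\sigma,\delta)$-resistant, then $\delta\ge1/W$.*

*Proof.* Set $c_{m+1}=0$, and for $k=m,\dots,0$ define

$$
c_k=\frac{1+\lambda n(n-k-1)\,c_{k+1}}{\sigma-\lambda k}. \tag{2}
$$

Unrolling the recurrence gives $c_0=W/\sigma$. For $k<m$ we have $\lambda n(n-k-1)\ge\lambda n(n-m)\ge\sigma-\lambda k$. Hence $c_0>c_1>\dots>c_m>0$.

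Let $y_k=c_k/c_0$ for $k\le m$ and $y_k=0$ for $k>m$. Apply Lemma 1 with $x(T)=y_{|T|}$, and fix a ghost set $S$ of size $k$. We have $y_k\ge y_{k+1}$, and $\sum_{i\notin S}g_i(S)\le\lambda k$ by (P1). The total payment is therefore at most

$$
(n-k)R\,y_{k+1}+(y_k-y_{k+1})\lambda k=\lambda k\,y_k+\lambda n(n-k-1)\,y_{k+1}.
$$

The success probability given $S$ is at least $y_k$. By (2),

$$
\sigma y_k-\lambda k\,y_k-\lambda n(n-k-1)\,y_{k+1}=\frac1{c_0}=\frac{\sigma}{W}.
$$

Averaging over $S$ gives $\sigma Q-C\ge\sigma/W$, while resistance requires $\sigma Q-C\le\sigma\delta$. ∎

**Note 2 (The count must be secret).** Suppose there are always exactly $k$ ghosts. Take $x(T)=1$ for $|T|=k$ and $x(T)=0$ otherwise. Lemma 1 then gives certain success at cost at most $\lambda k$, however well the ghosts' identities are hidden.

## 6 Simultaneous Alerting with Ghosts

We first analyze the Lockstep protocol under an arbitrary ghost distribution (§6.1). We then choose a distribution that matches Theorem 1 (§6.2).

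### 6.1 The Price of Silence

For $0\le k\le n-1$, define

$$
h_k=\frac{\lambda k}{n-k},\qquad r_k=R-h_k=\frac{\lambda n(n-k-1)}{n-k}\ge0 .
$$

With $k$ ghosts, $h_k$ is a node's reward when all live nodes alert, and $r_k$ is the extra reward for alerting alone. For $T$ in the support of $\pi$, define the *price* of $T$ by $z(\emptyset)=0$ and otherwise

$$
z(T)=\lambda|T|+r_{|T|-1}\sum_{j\in T}\frac{\pi(T-j)}{\pi(T)}. \tag{3}
$$

The sum accounts for the ghost sets $T-j$ under which node $j$ could hide and make the ghost set appear to be $T$.

**Lemma 2 (Lower bound on the cost).** *In the Lockstep protocol, every attack and every equilibrium satisfy*

$$
C\ge\mathbb E\bigl[z(S)\cdot\mathbf 1\{\text{no alert}\}\bigr].
$$

*Proof.* Let $x(T)$ be the probability that nobody alerts when the seats in $T$ never act and the others play their equilibrium strategies. We use it when $T$ is a set in the support of $\pi$, or such a set with one seat added. Since any node may stay out, the strategies are defined in these executions.

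Let $u_i(S)$ be node $i$'s expected equilibrium utility given ghost set $S\not\ni i$. Consider the deviation in which $i$ stays out and alerts, and fix $S$ with $|S|=k$.

The other nodes act before $i$'s alert is public. By (A1), none of them alerts with probability $x(S+i)$, and then $i$ receives $R$. Otherwise it receives $\lambda(n-|F|)/|F|\ge h_k$, because $|F|\le n-k$. By (A2), its transfer is nonnegative. The deviation is not profitable, so

$$
\sum_{S\not\ni i}\pi(S)\,u_i(S)\ \ge\ \sum_{S\not\ni i}\pi(S)\bigl(h_{|S|}+r_{|S|}\,x(S+i)\bigr). \tag{4}
$$

The live nodes' protocol payoffs sum to $\lambda|S|$ if there is an alert and to $0$ otherwise. Thus the left sides of (4), summed over $i$, equal

$$
C+\sum_S\pi(S)\,\lambda|S|\,(1-x(S)).
$$

Summing the right sides and using $(n-k)h_k=\lambda k$ gives

$$
C\ \ge\ \sum_S\pi(S)\Bigl(\lambda|S|\,x(S)+r_{|S|}\sum_{i\notin S}x(S+i)\Bigr). \tag{5}
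$$

On the right of (5), the coefficient of $x(T)$ is $\pi(T)z(T)$ if $T$ is in the support, and is nonnegative otherwise. Dropping the latter terms proves the lemma. ∎

The deviating node signs nothing, which is why the size of the colluders' deposits plays no role. The bound is tight for every $\pi$.

**Proposition 1 (Exact error).** *For every $\pi$ and $\sigma>0$, the least $\delta$ for which the Lockstep protocol is $(\sigma,\delta)$-resistant is*

$$
\mathbb E\bigl[\max\{0,\,1-z(S)/\sigma\}\bigr].
$$

*Proof.* By Lemma 2,

$$
\sigma Q-C\le\mathbb E\bigl[(\sigma-z(S))\,\mathbf 1\{\text{no alert}\}\bigr]\le\mathbb E\bigl[\max\{0,\sigma-z(S)\}\bigr].
$$

For the converse, apply Lemma 1 with $x(T)=1$ if $T$ is in the support and $z(T)<\sigma$, and $x(T)=0$ otherwise. Since $g_i(S)=h_{|S|}$, the cost equals the right side of (5). As $x$ vanishes outside the support, this is $\mathbb E[z(S)x(S)]$. Also $Q\ge\mathbb E[x(S)]$, so the upper bound is attained. ∎

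### 6.2 The Optimal Ghost Distribution

Let $\pi^\star$ choose a size $k\in\{0,\dots,m\}$ with probability $w_k/W$, and then a uniformly random set of $k$ seats. The weights give every nonempty ghost set the same price.

**Theorem 2 (Optimal resistance).** *Let $0\le m\le n-2$ and $\lambda m<\sigma\le\lambda n(n-m)$. The Lockstep protocol with ghost distribution $\pi^\star$ is $(\sigma,1/W)$-resistant, and*

$$
\frac1W\le\Bigl(\frac{\sigma}{\lambda n(n-m)}\Bigr)^m .
$$

*No admissible protocol with at most $m$ ghosts has a smaller error at resistance $\sigma$.*

*Proof.* Let $|T|=k$ with $1\le k\le m$, and let $j\in T$. Then

$$
\frac{\pi^\star(T-j)}{\pi^\star(T)}=\frac{w_{k-1}}{w_k}\cdot\frac{\binom nk}{\binom n{k-1}}=\frac{\sigma-\lambda k}{\lambda n(n-k)}\cdot\frac{n-k+1}{k}=\frac{\sigma-\lambda k}{k\,r_{k-1}} .
$$

Substituting in (3) gives $z(T)=\sigma$. Since $\pi^\star(\emptyset)=1/W$, Lemma 2 yields

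$$
C\ge\sigma\Pr[\text{no alert and }S\ne\emptyset]\ge\sigma(Q-1/W).
$$

Every factor of $w_m$ is at least $\lambda n(n-m)/\sigma$, and $W\ge w_m$. This gives the bound on $1/W$. The last statement is Theorem 1. ∎

For example, with $100$ seats and at most $10$ ghosts, resistance $2500\lambda$ holds with error below $3\cdot10^{-6}$. The operator stakes at most $10\lambda$.

**Corollary 1 (Number of ghosts).** *Let $n\to\infty$.*

1. *With $m=\lceil\ln^3n\rceil$, the Lockstep protocol achieves resistance $(1-o(1))\lambda n^2$ with error at most $n^{-\ln n}$.*
2. *Fix $\theta\in(0,1)$ and let $\sigma=\theta\lambda n(n-1)$. If $m\to\infty$ and $m=o(n)$, the least error of an admissible protocol with at most $m$ ghosts is $\theta^{(1+o(1))m}$.*

*Proof.* For the first part, take $\sigma=(1-1/\ln n)\lambda n(n-m)$ in Theorem 2. The error is at most $e^{-m/\ln n}\le n^{-\ln n}$.

For the second part, every factor in (1) lies between $\lambda n(n-m)/\sigma$ and $\lambda n(n-1)/(\sigma-\lambda m)$. Both bounds tend to $1/\theta>1$. Hence $w_m\le W\le(m+1)w_m$ for large $n$, and $\ln W=(1+o(1))\,m\ln(1/\theta)$. ∎

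The resistance in the first part is asymptotically the best possible for admissible protocols. Lemma 1 with $x\equiv1$ buys certain success for at most $\lambda n(n-1)$.

## 7 Realizing Ghost Nodes

We discuss what the setup must provide (§7.1). We then weaken its secrecy (§7.2) and replace it with crashes (§7.3).

### 7.1 Setup Requirements

We treat the setup as ideal and do not prove a cryptographic realization. The intended implementation is a dealer who samples $S$ and registers those seats through the same anonymous channel that real nodes use. The dealer then erases the keys and $S$. After that it monitors nothing and has nothing to sell.

Restriction (A1) places two demands on a deployment. The applicants must come from an open population, since otherwise the adversary could sign up all of them. Nodes must also not be forced to show that they are live. In particular, the trusted-hardware protocol of [1] cannot host ghosts, because it requires a commitment from every seat.

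In the Lockstep protocol, a period that needs no alert has no transactions and reveals nothing. An honest alert reveals $S$, so the roster must then be drawn again.

### 7.2 Exposed Seats

Some nodes may be recognized as live against their will.

**Proposition 2.** *In the setting of Theorem 2, suppose that right after setup each live seat is publicly exposed as live, independently with probability $\gamma<1$. Then the protocol is $((1-\gamma)\sigma,\,1/W)$-resistant.*

*Proof.* Condition on an exposed set $E$ of positive probability. Since $E$ is public, an equilibrium restricts to an equilibrium for the posterior $\pi_E$. For $S$ disjoint from $E$,

$$
\pi_E(S)\ \propto\ \pi^\star(S)\,\gamma^{|E|}(1-\gamma)^{n-|S|-|E|}.
$$

So for nonempty $T$ in the support of $\pi_E$, each ratio in (3) is multiplied by $1-\gamma$. The price of $T$ becomes $\lambda|T|+(1-\gamma)(\sigma-\lambda|T|)\ge(1-\gamma)\sigma$.

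Lemma 2 applies to $\pi_E$. For an exposed node $i$, the set $S+i$ is outside the support, so that proof needs only that alerting earns $i$ at least $h_{|S|}$. Averaging over $E$ gives

$$
C\ge(1-\gamma)\sigma\Pr[\text{no alert and }S\neq\emptyset]\ge(1-\gamma)\sigma\,(Q-1/W).\qquad∎
$$

### 7.3 Crashes Instead of a Setup

A node whose owner disappears unobserved, before any contact with the adversary, acts as a ghost.

**Proposition 3.** *Let each seat be a ghost independently with probability $\eta\in(0,1/2]$, conditioned on some seat being live. For every $\varepsilon\in(0,1)$, the Lockstep protocol is $(\sigma,\delta)$-resistant with*

$$
\sigma=(1-\varepsilon)(1-\eta)\,\lambda n(n-2),\qquad \delta=2e^{-\varepsilon^2\eta n/2}.
$$

*Proof.* Every ratio in (3) equals $(1-\eta)/\eta$. So for $|T|=k$,

$$
z(T)\ge\lambda n\,\frac{1-\eta}{\eta}\,f(k),\qquad f(k)=\frac{k(n-k)}{n-k+1}=k+1-\frac{n+1}{n+1-k}.
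$$

Let $k_0=(1-\varepsilon)\eta n\le n/2$. The function $f$ is concave on $[k_0,n-1]$. Both $f(k_0)$ and $f(n-1)=(n-1)/2$ are at least $k_0(1-2/n)$. Hence $z(T)\ge\sigma$ whenever $k_0\le|T|\le n-1$.

Lemma 2 now gives $C\ge\sigma(Q-\Pr[|S|<k_0])$. The Chernoff bound states that $\Pr[\mathrm{Bin}(n,\eta)\le(1-\varepsilon)\eta n]\le e^{-\varepsilon^2\eta n/2}$. The conditioning multiplies this by at most $1/(1-\eta^n)\le2$. ∎

Thus a crash rate with $\eta\to0$ and $\eta n\to\infty$ gives resistance $(1-o(1))\lambda n^2$ with vanishing error. By Claim 1, perfectly reliable nodes give none.

## 8 Sequential Alerting with Ghosts

We now drop the lockstep assumption. In the sequential protocol, a node's reward comes from slots that have already closed. The colluders therefore cannot reduce it by reacting to the node's alert.

### 8.1 Protocol Overview

We keep the order of the seats fixed for the lifetime of the roster. Later seats gain more from hiding, so we make them more likely to be ghosts. For $|S|\le m$, let

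$$
\pi^{\mathrm{seq}}(S)=\frac{|S|!}{W'}\prod_{j\in S}\frac{R_j}{\sigma},
$$

where $W'$ normalizes the distribution. For $T$ in the support and $j\in T$,

$$
R_j\,\pi^{\mathrm{seq}}(T-j)=\frac{\sigma}{|T|}\,\pi^{\mathrm{seq}}(T). \tag{6}
$$

Since $R_1=0$, seat $1$ is always live. Under honest play it alerts at once, no stake is slashed, and nothing about $S$ is revealed. An honest alert therefore requires no new setup.

### 8.2 Equilibrium Analysis

**Theorem 3.** *Let $1\le m\le n-2$ and $\sigma\ge\lambda m$. In the bounded-delay model, the sequential protocol with ghost distribution $\pi^{\mathrm{seq}}$ is $(\sigma,1/W')$-resistant, and*

$$
\frac1{W'}\le\left(\frac{\sigma}{\lambda\binom{n-m+1}{2}}\right)^m .
$$

*Proof.* Write $\pi=\pi^{\mathrm{seq}}$, and fix an attack and an equilibrium. Define $x(T)$ as in the proof of Lemma 2. In the same execution, let $x_j(T)$ be the probability that no seat before $j$ alerts. Then $x_j(T)\ge x(T)$.

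Suppose node $i$ stays out and, if the period is still open, alerts at the start of its slot. By (A1), given $S$, its slot is reached with probability $x_i(S+i)$. It then receives $R_i$, and otherwise its protocol payoff is $0$. By (A2), the deviation earns at least $R_i\,x_i(S+i)$.

The live nodes' protocol payoffs sum to $\lambda$ times the number of slashed ghosts. A ghost $j$ is slashed exactly when the first alert comes after slot $j$. This has probability $x_j(S)-x(S)$. Summing the equilibrium conditions over all nodes gives

$$
C+\lambda\sum_S\pi(S)\sum_{j\in S}\bigl(x_j(S)-x(S)\bigr)\ \ge\ \sum_S\pi(S)\sum_{i\notin S}R_i\,x_i(S+i).
$$

On the right, substitute $T=S+i$, drop the sets $T$ outside the support, and apply (6). Rearranging,

$$
C\ \ge\ \sum_{T\ne\emptyset}\pi(T)\sum_{j\in T}\Bigl[\Bigl(\frac{\sigma}{|T|}-\lambda\Bigr)x_j(T)+\lambda\,x(T)\Bigr].
$$

Since $\sigma\ge\lambda|T|$ and $x_j(T)\ge x(T)$, each bracket is at least $\sigma x(T)/|T|$. Hence

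$$
C\ge\sigma\sum_{T\neq\emptyset}\pi(T)\,x(T)\ge\sigma\,(Q-1/W').
$$

It remains to bound $W'$. The sets of size $m$ contribute $\sigma^{-m}\sum R_{j_1}\cdots R_{j_m}$, where the sum is over ordered tuples of distinct seats. After any $t$ seats are chosen, the remaining rewards sum to at least $\lambda(0+1+\dots+(n-t-1))=\lambda\binom{n-t}{2}$. Therefore

$$
W'\ \ge\ \prod_{t=0}^{m-1}\frac{\lambda\binom{n-t}{2}}{\sigma}\ \ge\ \left(\frac{\lambda\binom{n-m+1}{2}}{\sigma}\right)^m.\qquad∎
$$

Taking $m=\lceil\ln^3n\rceil$ and $\sigma=(1-1/\ln n)\lambda\binom{n-m+1}{2}$ gives resistance $(1-o(1))\lambda n^2/2$ with error at most $n^{-\ln n}$. This is asymptotically what [1] proves for the sequential protocol against non-binding bribes.

## 9 Conclusion

Binding contracts eliminate the bribery resistance of the protocols in [1] because the briber knows how many nodes to recruit. Given a secret setup, a few dead seats remove this knowledge and restore quadratic resistance, with no honest node and no limit on deposits. For $\lambda m<\sigma\le\lambda n(n-m)$, the least error of an admissible protocol with at most $m$ ghosts is exactly $1/W$, and the Lockstep protocol attains it.

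Three questions remain open: realizing the setup without a trusted dealer, handling owners who hold several seats from the start, and finding the optimal error under bounded delays.
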